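# Topkapi Revisited: A Short Proof of the Heavy Hitter Guarantee, with Corrected Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Topkapi* sketch of Mandal, Jiang, Shrivastava and Sarkar finds frequent items by storing one candidate in each cell of a *Count-Min Sketch* (*CMS*). Its analysis relies on theorems about *CMS* and the *Frequent* algorithm (*FA*), and treats false negatives and false positives separately. We give a self-contained proof from one invariant and one application of Markov's inequality. The published parameters, width $1/\epsilon$ and $\log(2/\delta)$ rows, need correction: we show that the theorem is false with them. For a fixed stream and independent universal hash functions, width $2/\epsilon$ with the published number of rows gives the claimed error probability $\delta/2$ for each word. Width $4/\epsilon$ with $\log(4/(\phi\delta))$ rows makes the entire list of $\phi$-heavy hitters correct with probability $1-\delta$, for any vocabulary size. With an explicit merge rule, the same invariant proves *reducibility*.

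## 1 Introduction

Finding the frequent words of a large data set is a basic task, and it is often carried out on many machines at once. A good summary for this task should be small, quick to update and easy to merge. *Topkapi* [1] aims at all three by placing a one-counter variant of *FA* [2] inside each cell of a *CMS* [3]. Its main theorem (Theorem 4.2 in the supplement of [1]) says that $l=\log(2/\delta)$ rows of $b=1/\epsilon$ cells solve the $\phi$-approximate heavy hitter problem whenever $\epsilon<\phi$.

The proof in [1] has two probabilistic lemmas, one for missing a frequent word and one for reporting a rare word. Both call on the *CMS* error theorem, and the first also needs the majority guarantee of *FA*. Reducibility rests on a third result, the mergeability of *FA* [4].

However, the theorem cannot be proved as printed. The *CMS* theorem is quoted with width $1/\epsilon$, where Markov's inequality gives nothing useful. Also, the lemmas concern one word at a time, whereas the problem is defined for all words at once. Section 5.1 turns both gaps into counterexamples. We therefore prove bounds for general $b$ and $l$, which give the guarantee in both senses for the whole range $\epsilon<\phi$.

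**Our Contributions** 1) We prove the guarantee, with corrected parameters, from a single invariant and a single bad event. No theorem about *CMS* or *FA* is used. 2) One more paragraph extends it from a fixed word to all words, with no dependence on the vocabulary size or stream length. 3) We express a merge as a batch of ordinary updates, so the same invariant gives reducibility. 4) We show that the width must be increased, and that at width $O(1/\epsilon)$ the all-words guarantee can require $\Omega(\log(1/\phi))$ rows.

## 2 Background

### 2.1 Notations

The stream has length $N\ge1$ and is fixed independently of the hash functions. Word $w$ occurs $f_w$ times. The hash functions $h_1,\dots,h_l$ map words to $\{1,\dots,b\}$. They are independent of each other, and each is *universal*: $\Pr[h_i(v)=h_i(w)]\le 1/b$ for $v\ne w$. Logarithms have base 2.

### 2.2 $\phi$-Approximate Heavy Hitters

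Let $0<\epsilon<\phi\le1$ and $0<\delta<1$. A word is *heavy* if $f_w\ge\phi N$ and *light* if $f_w\le(\phi-\epsilon)N$. It is *misclassified* if it is heavy and not reported, or light and reported. An algorithm solves the problem if, with probability at least $1-\delta$, it misclassifies no word.

### 2.3 Earlier Analyses

**Counter-based Algorithms:** *FA* with one counter is the majority algorithm of Boyer and Moore [5]. A folklore proof of that algorithm negates the counter whenever the wrong word is stored. Our score is this signed counter, shifted by one on the negative side to fit the update rule of *Topkapi*. Agarwal et al. [4] proved that *FA* is mergeable. Merging by feeding one summary into another as weighted updates appears in Anderson et al. [6].

**Sketch-based Algorithms:** Our Markov step is the one of Cormode and Muthukrishnan [3]. The closest work, and the simplest self-contained analysis we know, is that of *MV-Sketch* by Tang, Huang and Lee [7]. That sketch also runs a majority vote in each cell, with a different tie rule and a sharper estimator. Its Theorem 2 gives per-word guarantees at width $2/\epsilon$, so this choice of width is not new. Restricting a union bound to a list of candidates is also known. For example, *BPTree* [8] checks its candidates against a separate, independent sketch. In our proof, the other rows of the same sketch play that role.

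## 3 Our Approach

### 3.1 Intuition

If $w$ had a cell to itself, both counters of the cell would equal $f_w$. Each occurrence of another word pushes the *CMS* counter up by one and sets $w$ back by at most one in the contest for the cell. Fewer than $\epsilon N$ such occurrences can neither lift a light word to the threshold nor take the cell from a heavy word. So both kinds of error have the same cause: at least $\epsilon N$ foreign occurrences in every row.

### 3.2 Topkapi: Algorithm Description

We analyze the algorithm of Section 3.2 of [1], to which its theorem refers, and not the practical variant that drops the *CMS* counters.

Each of the $l\times b$ cells holds a *total* $M$, a *label* $a$ and a *count* $c\ge1$. The last two are called $LHH$ and $LHHcount$ in [1]. A *vote* for $v$ acts on them by

$$
(a,c)\ \longmapsto\
\begin{cases}
(a,\,c+1) & \text{if } v=a,\\
(a,\,c-1) & \text{if } v\ne a \text{ and } c>1,\\
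(v,\,1) & \text{if } v\ne a \text{ and } c=1.
\end{cases}
$$

**Initialization:** Each cell starts with $M=0$ and $(a,c)=(\bot,1)$, where $\bot$ is a dummy label that is never reported. Thus the first word to reach a cell takes it with count 1. (The pseudocode in [1] starts at count 0 and leaves this empty-cell case implicit.)

**Update:** When $w$ arrives, for each row $i$, add 1 to the total of cell $(i,h_i(w))$ and cast one vote for $w$ there.

**Report:** Output each word $w$ that labels some cell and satisfies $\hat f_w:=\min_i M_{i,h_i(w)}\ge\phi N$.

## 4 Topkapi: Theoretical Analysis

### 4.1 Heavy Hitter Guarantee

**Theorem 4.1** *In the setting of Section 2, let $p=1/(\epsilon b)\le1$.*

*(i) Topkapi misclassifies any fixed word with probability at most $p^l$. This is at most $\delta/2$ if $b\ge2/\epsilon$ and $l\ge\log(2/\delta)$.*

*(ii) The probability that Topkapi misclassifies some word is at most $(l+1)p^{l-1}/\phi$. Hence it solves the $\phi$-approximate heavy hitter problem if $b\ge4/\epsilon$ and $l\ge\log(4/(\phi\delta))$.*

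The proof needs one lemma. Let $(M,a,c)$ be the cell of $w$ in row $i$. Define the *noise* and the *score* of $w$ in that row by

$$
X_i(w)=M-f_w\ \ge 0,\qquad
s_i(w)=\begin{cases}c&\text{if } a=w,\\ 1-c&\text{if } a\ne w.\end{cases}
$$

The score is positive exactly when $w$ is the label.

**Lemma 4.2** *A vote for $w$ raises its score by 1, and any other vote lowers it by at most 1. Consequently,*

$$s_i(w)\ \ge\ f_w-X_i(w).\tag{1}$$

**Proof:** A vote that keeps the label moves every score by 1, upward for the word voted for. A vote that changes the label takes the new label's score from 0 to 1 and the old label's from 1 to 0, and leaves the rest at 0. The score of $w$ starts at 0, and its cell receives $f_w$ votes for $w$ and $X_i(w)$ other votes. ∎

**Proof of Theorem 4.1:** (i) Call row $i$ *noisy for $w$* if $X_i(w)\ge\epsilon N$. Suppose some row $i$ is not noisy for $w$.

- If $w$ is light, then $\hat f_w\le f_w+X_i(w)<\phi N$, so $w$ is not reported.
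- If $w$ is heavy, then $s_i(w)\ge f_w-X_i(w)>0$ and $\hat f_w\ge f_w\ge\phi N$, so $w$ is a label and is reported.

Thus *$w$ can be misclassified only if every row is noisy for it*. Since

$$\mathbb E\,X_i(w)=\sum_{v\ne w}f_v\Pr[h_i(v)=h_i(w)]\le N/b,$$

each row is noisy for $w$ with probability at most $p$, by Markov's inequality. The rows are independent, which gives $p^l$.

(ii) There are at most $1/\phi$ heavy words, so they contribute at most $p^l/\phi$. Let $T_i$ be the set of words that label a cell of row $i$ with total at least $\phi N$. This set depends only on $h_i$, and $|T_i|\le1/\phi$ because the totals of a row sum to $N$. A word can label only cells to which it hashes, so every reported word lies in some $T_i$. Conditioned on $h_i$, the other $l-1$ rows are all noisy for a given member of $T_i$ with probability at most $p^{l-1}$. So light words contribute at most $l\,p^{l-1}/\phi$, and the bound follows. For $p\le1/4$, it is at most $4\cdot2^{-l}/\phi$, because $l+1\le2^l$. ∎

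**Remark:** If $\delta\le\phi$, the published number of rows suffices even for all words at once, provided $b\ge12/\epsilon$. Indeed, $l\ge\log(2/\delta)$ forces $l\ge2$, so $l+1\le3^{l-1}$. The bound in (ii) is then at most $4^{1-l}/\phi\le\delta^2/\phi\le\delta$.

### 4.2 Update Cost and Reducibility

An update takes $l$ hash evaluations and $O(l)$ further operations.

To merge two sketches with the same hash functions, let each cell $(M,a,c)$ absorb its counterpart $(M',a',c')$ as follows.

**Merge:** Let $d$ be whichever of $c'$ and $c'-1$ has the parity of $M'$. Add $M'$ to $M$ and cast $d$ votes for $a'$.

The $d$ votes take constant time. They produce $(a,c+d)$ if $a=a'$. Otherwise they produce $(a,c-d)$ if $d<c$, and $(a',d-c+1)$ if $d\ge c$.

**Theorem 4.3** *This merge takes $O(lb)$ time and preserves the size of the sketch. Theorem 4.1 holds for the combined stream after any schedule of updates and merges fixed independently of the hash functions.*

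**Proof:** Totals add, labels stay in cells to which they hash, and row $i$ still depends only on $h_i$. So we need only preserve (1), which reads $s_i(w)\ge2f_w-M$. Updates do so by Lemma 4.2.

For a merge, let $w$ occur $f'_w$ times in the absorbed stream. Put $t=d$ if $w=a'$ and $t=-d$ otherwise. The score of $w$ in the absorbed cell is at most $t+1$, so $2f'_w-M'\le t+1$ by (1). The left side has the parity of $t$, so it is at most $t$. Thus the right side of (1) changes by at most $t$, while by Lemma 4.2 the score changes by at least $t$. ∎

The parity adjustment is there because *Topkapi* does not use exactly the update rule of *FA*. The streams $(w,v)$, $(w,v)$ and $(w)$ leave a cell in the states $(v,1)$, $(v,1)$ and $(w,1)$. The *FA* merge of [4] adds the counts of equal labels and cancels those of unequal labels. Applied from left to right it gives $(v,1)$, and so loses the majority word $w$.

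## 5 Evaluation

### 5.1 The Published Parameters

The following examples are not needed for the proof. They show why the statement had to be corrected.

**Theorem 5.1** *The following hold with fully random hash functions.*

*(i) Let $\epsilon=1/100$, $\phi=2/199$, $b=1/\epsilon$, and let $l=\log(2/\delta)$ be an integer at least 4. On some stream, a fixed word with $f_w>\phi N$ is missed with probability greater than $\delta$.*

*(ii) Fix an integer $C\ge1$. For an integer $m$, let $\epsilon=1/(16m)$, $\phi=2\epsilon$, $b=C/\epsilon$ and $l\le\frac{\log m}{2\log(32C)}$. On some stream, the probability of reporting all words with $f_w>\phi N$ tends to 0 as $m\to\infty$.*

**Proof:** We use streams of $N<1/\phi$ distinct words, so every word has $f_w=1>\phi N$. All counts stay at 1, and each label is the last word to reach its cell. Hence a word is missed if, in every row, it collides with a later word.

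(i) Take $N=99$. The first word is missed with probability

$$(1-0.99^{98})^l>0.62^l>2^{1-l}=\delta.$$

(ii) Take $N=2m$. Suppose the last $m$ words occupy fewer than $m/2$ cells of a given row. Then more than $m/2$ of them land in a cell already taken by an earlier one of these $m$ words. Each does so with conditional probability at most $m/b\le1/16$. By a union bound over subsets, this case has probability at most $2^m16^{-m/2}=2^{-m}$.

Now fix hash values for the last $m$ words that occupy at least $m/2$ cells in every row. Each of the first $m$ words, independently, lands in an occupied cell in all rows with probability at least $(32C)^{-l}\ge m^{-1/2}$. So the probability that no word is missed is at most $l2^{-m}+e^{-\sqrt m}$, which tends to 0. ∎

### 5.2 Comparison with Earlier Proofs

Table 1: Ingredients of the three analyses

| | *Topkapi* [1] | *MV-Sketch* [7] | This paper |
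|---|---|---|---|
| Behavior of a cell | cited from *FA* | two lemmas, by offsetting arguments | one invariant, checked on a single vote |
| The two kinds of error | two probability bounds, each citing *CMS* | two probability bounds | one event |
| Merging | cited from [4] | separate maximization over candidates | votes, with the same invariant |
| Guarantee addressed | one word | one word | one word and all words |

The earlier arguments are already short, and part of the work in [7] goes to its sharper estimator, which we do not treat. Our simplification lies in the number of ingredients. Lemma 4.2 and part (i) of the proof replace both lemmas of [1] together with the results they cite.

Nothing is lost in this replacement. Our bad event is exactly $\hat f_w\ge f_w+\epsilon N$, so any valid bound on this *CMS* event, at any width, also bounds the probability that *Topkapi* misclassifies $w$.
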